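\documentclass[peerreviewca,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,tikz}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\qs}{q_{\mathrm{start}}}
\newcommand{\qg}{q_{\mathrm{goal}}}
\newcommand{\Cobst}{\mathcal{C}_{\mathrm{obst}}}
\newcommand{\Ps}{P_{\mathrm{Succ}}}

\begin{document}

\title{On Probabilistic Incompleteness of Probabilistic Cell Decomposition with Stored Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic Cell Decomposition (PCD) is known to be probabilistically complete for semi-algebraic obstacles if it discards the collision-free samples found while checking paths. The original method stores these samples and has been conjectured to be complete as well. We disprove this conjecture for path checking by bisection. On solvable planar scenes made of three triangles, PCD runs forever with positive probability whatever graph search it uses. With breadth-first search, or A* on distances between cell centers, this probability can be made arbitrarily close to one. Two of the triangles touch at a point on the first cut. If a line segment replaces them, no such alignment is needed and the failure occurs on an open set of scenes. We also give a change of the split rule under which every sample can be stored and PCD is probabilistically complete for all closed obstacle sets.
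\end{abstract}

\section{Introduction}
A path planner has to connect two points of a configuration space $\mathcal{C}$ without entering an obstacle region. Usually it learns about this region only through collision checks, and these account for much of its running time. It therefore seems natural to keep the outcome of every check. This paper shows that doing so can prevent a planner from ever finding a path.

The planner in question is Probabilistic Cell Decomposition (PCD), introduced by Lingelbach \cite{L04}. It divides $\mathcal{C}$ into boxes that separate the collision-free samples from the colliding ones, and it tries paths through the boxes that appear to be free. In \cite{L15}, PCD is shown to be probabilistically complete for semi-algebraic obstacles after one modification: the collision-free samples found during a path check are discarded. That report conjectures that the modification is unnecessary, recommends storing the samples in applications, and leaves the proof as its open problem. To our knowledge the question has remained open.

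We show that the conjecture is false when paths are checked by bisection. Our scenes lie in the unit square. Their obstacles are a triangle and a wall, where the wall is either a line segment or two triangles that meet tip to tip.
\begin{itemize}
\item For every graph search, PCD with stored samples fails with positive probability.
\item For breadth-first search and for A* on distances between cell centers, the failure probability can be made arbitrarily close to one. Product scenes give a failure probability above $1/3$ in every higher dimension.
\item If the wall consists of two triangles, their common tip must lie on a particular line. If it is a segment, the planar failure survives all small perturbations of the obstacles, the start and the goal.
\end{itemize}
The scenes are semi-algebraic, so by \cite{L15} the version that discards the samples solves them with probability tending to one. As in \cite{L15}, computations are in exact real arithmetic.

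We then show how the samples can be stored safely. It suffices to postpone cuts between samples that are very close to each other. The resulting planner is probabilistically complete for every closed obstacle set, and its failure probability eventually decays exponentially in the number of iterations.

For probabilistic roadmaps and rapidly-exploring random trees, completeness proofs are given in \cite{KKL98,KSLBH19}. The closest negative result we know is due to Kunz and Stilman \cite{KS15}, who showed that a common kinodynamic variant of the latter is not probabilistically complete. Their example rests on a fixed time step and the choice of controls, neither of which occurs here. The lazy loop of PCD resembles that of Lazy PRM \cite{BK00}, which also tests nodes first and then checks edges from coarse to fine. On a fixed roadmap such a loop must end, and the question is how many edges it evaluates \cite{HMPSS18}. In PCD a failed check changes the graph, and our construction exploits this.

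Section \ref{Sec:alg} describes the algorithm. Section \ref{Sec:neg} proves incompleteness, and Section \ref{Sec:pos} presents the repair.

\section{Probabilistic Cell Decomposition}
\label{Sec:alg}
We follow the description in \cite{L15}, except that all samples are stored.

\subsection{Notation}
Let $\mathcal{C}=[0,1]^n$, let $\Cobst\subset\mathcal{C}$ be closed, and let $\qs,\qg\notin\Cobst$. A configuration is \emph{colliding} if it lies in $\Cobst$, and \emph{free} otherwise.

PCD maintains a decomposition of $\mathcal{C}$ into closed axis-parallel boxes, called cells, each with a list of samples. A cell is \emph{possibly free} if all its samples are free, \emph{possibly occupied} if all are colliding, and \emph{mixed} otherwise. Two cells are \emph{adjacent} if their intersection has dimension $n-1$. We call this intersection their \emph{gate}. A \emph{channel} is a sequence of distinct possibly free cells, each adjacent to the next, from the cell of $\qs$ (the start cell) to the cell of $\qg$ (the goal cell).

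\subsection{The Basic Algorithm}
Initially the only cell is $\mathcal{C}$, with the samples $\qs$ and $\qg$. An \emph{iteration} is one pass through the outer loop of Algorithm \ref{Alg}. We write \texttt{<a>} for the inner loop (lines 2--7) and \texttt{<b>} for the sampling step (lines 8--9).

\begin{algorithm}
\caption{PCD with stored samples}
\label{Alg}
\begin{algorithmic}[1]
\LOOP
\WHILE{\texttt{findCellPath} returns a channel}
\IF{\texttt{checkPath} finds its path free}
\RETURN the path
\ENDIF
\STATE store the reported samples; \texttt{splitMixedCells}
\ENDWHILE
\STATE draw, check and store one uniform sample in each possibly occupied cell
\STATE \texttt{splitMixedCells}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{LaTeXdescription}
\item[\texttt{findCellPath}.] The graph search returns a channel whenever one exists.
\item[\texttt{checkPath}.] The path of a channel is the polygonal line from $\qs$ through the centers of the successive gates to $\qg$. It has one segment in each cell. The checker decides correctly whether this path is free. If it is not, the checker reports one colliding sample and finitely many free samples on it. Each sample is stored in the cell of its segment.
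\item[\texttt{splitMixedCells}.] While a mixed cell exists, take a pair of its samples of opposite type at minimum Euclidean distance. Cut the cell halfway between them, perpendicular to the coordinate in which they differ most, and pass the samples on to the two parts.
\end{LaTeXdescription}

The description in \cite{L15} leaves the graph search and the checker open. We use the following classes.

\begin{definition}[Direct search]
A graph search is \emph{direct} if, in each channel it returns, any cell adjacent to the goal cell is immediately followed by the goal cell.
\end{definition}

Breadth-first search is direct. By the triangle inequality, so are Dijkstra's algorithm and A* with a consistent heuristic when edge costs are distances between cell centers and predecessors are replaced only on strict improvement.

A \emph{dyadic point} of a segment $[a,b]$ is a point $a+j2^{-\ell}(b-a)$ with integers $\ell\ge0$ and $0\le j\le2^\ell$.

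\begin{definition}[Bisecting checker]
A checker is \emph{bisecting} if each of its reports, with colliding sample $c$, has the following properties.
\begin{itemize}
\item[(C1)] Every free sample is a dyadic point of its segment. The sample $c$ is a dyadic point or the first colliding point of its segment.
\item[(C2)] If the midpoint of a segment collides, no other interior point of that segment is reported.
\item[(C3)] Suppose the segment of $c$ has free endpoints, the nearer one at distance $t$ from $c$. Then on each side of $c$, a free sample of this segment within distance $t$ of $c$ is reported.
\end{itemize}
\end{definition}

Ordinary bisection tests the endpoints of each segment, then the midpoint, then the quarter points, and so on, and stops at the first collision. Its reports satisfy (C1)--(C3) however the segments are interleaved, because the two dyadic neighbors of $c$ have been tested before $c$. An isolated contact with an obstacle has to be detected by an exact test. A checker that bisects until tested points separate the contact from both endpoints, and then reports the contact, is also bisecting.

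\section{Probabilistic Incompleteness}
\label{Sec:neg}
Let $\Ps(k)$ be the probability that a free path is returned within $k$ iterations. Probabilistic completeness requires $\Ps(k)\to1$ for every scene that has a free path from $\qs$ to $\qg$.

\subsection{Challenges}
\begin{LaTeXdescription}
\item[Finitely many cuts per sample.] A free sample has a free neighborhood, so it can cause only finitely many cuts \cite[Lemma 5]{L15}. An endless inner loop must therefore keep producing free samples closer and closer to $\Cobst$.
\item[Randomness.] The first failed check separates start and goal, so random sampling cannot be avoided. The construction has to work for a set of cut positions of positive measure.
\item[Old samples.] Samples from earlier checks accumulate. They cause additional cuts and create additional channels, any of which the search may choose.
\end{LaTeXdescription}

\subsection{Notation}
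Let $n=2$, fix $0<\varepsilon\le1/100$, and put
\[
\lambda=\varepsilon^2,\qquad \theta=\lambda/10,\qquad y^*=\tfrac12-\varepsilon .
\]

\begin{definition}[The scenes]
\label{Def:scene}
Let $\qs=(\frac12-\varepsilon,2\varepsilon)$ and $\qg=(\frac12+3\varepsilon,2\varepsilon)$. The \emph{block} $B$ is the closed triangle with vertices
\[
\left(\tfrac12+\tfrac{\varepsilon^4}{200},\,4\varepsilon\right),\quad
\left(\tfrac12+\tfrac{3\varepsilon}{2},\,5\varepsilon\right),\quad
\left(\tfrac12+\tfrac{3\varepsilon}{2},\,\tfrac{\varepsilon}{2}\right).
\]
For $\varepsilon^4/40\le\sigma_1\le\sigma_2\le\varepsilon^4/20$, the \emph{wall} is
\[
W=\left\{\left(\tfrac12-\sigma(y-y^*),\,y\right):\ \sigma_1\le\sigma\le\sigma_2,\ 4\varepsilon\le y\le2\right\}.
\]
Set $\Cobst=(B\cup W)\cap\mathcal{C}$.
\end{definition}

If $\sigma_1=\sigma_2$, the wall is a segment. Otherwise it consists of two triangles with common tip $p=(\frac12,y^*)$. A free path exists: go down from $\qs$ to height $\varepsilon/4$, pass below the block, and go up to $\qg$.

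Let $c_0$ be the midpoint of $[\qs,\qg]$. Let $\alpha$ and $\alpha'$ be the $x$-coordinates of the midpoints of $[\qs,c_0]$ and $[c_0,\qg]$. Thus $\alpha=\frac12$ and $\alpha'=\frac12+2\varepsilon$. The following facts can be read off the coordinates.
\begin{itemize}
\item[(S1)] The interior of $B$ contains $c_0$ and the lower end of the wall.
\item[(S2)] $B\subset(\alpha,\alpha')\times(0,6\varepsilon)$.
\item[(S3)] The wall meets the line $x=\alpha$ only in $p=(\alpha,y^*)$, and $0<\sigma_1\le\sigma_2<\theta\lambda$.
\end{itemize}

\subsection{Outline}
After one or two sampling steps, two possibly free cells share a gate through $p$, while a possibly occupied cell blocks the passage below $B$. If the center of the gate is above $p$, the path through it hits the wall in the left cell. If the center is below $p$, the path hits the wall in the right cell. Because a nearby free sample has been stored, the resulting cut shortens the gate without removing $p$ from it. The gate thus behaves like the interval of a bracketing root finder: it shrinks around $p$ but never closes. A diamond-shaped region around the gate stays empty of samples, which keeps old samples from interfering. Hence \texttt{<a>} never ends, and the cell that blocks the passage is never sampled again.

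\subsection{Proof}
\begin{proposition}
\label{Prop:neg}
Run Algorithm \ref{Alg} with a bisecting checker on a scene of Definition \ref{Def:scene}.
\begin{itemize}
\item[(a)] For every direct search, $\Ps(k)\le1-12\varepsilon$ can be strengthened to $\Ps(k)\le12\varepsilon$ for all $k$. That is, PCD runs forever with probability at least $1-12\varepsilon$.
\item[(b)] For every graph search, PCD runs forever with probability at least $\varepsilon^2/40$.
\item[(c)] If the wall is a segment, (a) and (b) remain true under all sufficiently small perturbations of its endpoints, the vertices of $B$, $\qs$ and $\qg$.
\end{itemize}
In particular, PCD with stored samples and a bisecting checker is not probabilistically complete.
\end{proposition}

\subsubsection*{The first iterations open a gate through $p$ and block the free passage}

By (S1) and (C2), the first check reports the collision $c_0$. The square is cut at $x=\alpha$ and $x=\alpha'$. The middle cell is possibly occupied, so \texttt{<a>} ends and a sample $q$ is drawn from $[\alpha,\alpha']\times[0,1]$. We consider two events. Event A is used with a direct search and event B with an arbitrary one.

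\emph{Event A:} $q\in(\alpha+\lambda,\alpha')\times(6\varepsilon,1-5\varepsilon)$. This has probability $(1-\varepsilon/2)(1-11\varepsilon)>1-12\varepsilon$. The sample is free and differs from $c_0$ most in $y$. The middle cell is therefore cut at a height $\eta\in(4\varepsilon,\frac12-\frac32\varepsilon)$, so $\eta<y^*$. We obtain the cells
\[
O=[\alpha,\alpha']\times[0,\eta],\qquad R=[\alpha,\alpha']\times[\eta,1],
\]
of which $O$ is possibly occupied and $R$ is possibly free.

\emph{Event B:} $q\in(\alpha+\frac\varepsilon8,\alpha+\frac\varepsilon4)\times(\frac74\varepsilon,\frac94\varepsilon)$, and the sample of the second iteration has height above $1-\varepsilon$. This has probability $\varepsilon^2/32>\varepsilon^2/40$. The sample $q$ is free, since the obstacles lie above height $3\varepsilon$ in its range of $x$. It causes a vertical cut at some $\xi\in(\alpha+\frac9{16}\varepsilon,\alpha+\frac58\varepsilon)$. There is still no channel. The second sample is drawn from $[\xi,\alpha']\times[0,1]$, is free, and causes a horizontal cut at a height $\eta>\frac12>y^*$. We obtain the possibly occupied cell $O=[\xi,\alpha']\times[0,\eta]$ and the possibly free cells
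\[
R=[\alpha,\xi]\times[0,1],\qquad G=[\xi,\alpha']\times[\eta,1].
\]

We study the next execution of \texttt{<a>} on either event. Possibly occupied cells do not change during it. Neither do cells that contain no obstacle, such as $G$ and the goal cell $[\alpha',1]\times[0,1]$.

\begin{lemma}
\label{Lem:collide}
Throughout this execution of \texttt{<a>}, the path of every channel collides.
\end{lemma}
\begin{IEEEproof}
Follow the wall from the top of the square to its lower end, continue straight to $c_0$, and then go vertically down to the bottom of the square. This curve stays strictly between the $x$-coordinates of $\qs$ and $\qg$, so every path between them meets it. By (S1) and the convexity of $B$, its first two parts lie in $\Cobst$. Its last part meets no cell other than $O$, and so the path of a channel avoids it.
\end{IEEEproof}

\subsubsection*{The gate is surrounded by a region without samples}

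From now on we translate the coordinates so that $p=(0,0)$. The square then covers the heights from $-y^*$ to $h=1-y^*>\frac12$. The block lies in $\{x>0,\ y<-\frac14\}$. The start is $\qs=(-v,y_s)$ with $\lambda<v<\frac18$ and $y_s<-\frac14$. Every point of the wall other than $p$ satisfies
\begin{equation}
\label{Eq:wall}
xy<0\quad\text{and}\quad |x|<\theta\lambda|y|.
\end{equation}
For $u,d>0$, the segment $\{0\}\times[-d,u]$ has center $(0,m)$ and half-length $g$, where
\[
m=\frac{u-d}{2},\qquad g=\frac{u+d}{2}>|m|.
\]
Its \emph{diamond} is the open set
\[
D(u,d)=\{(x,y):\ |x|<\lambda\min(u-y,\ y+d)\}.
\]
The diamond shrinks when $u$ or $d$ decreases. It lies in $\{|x|<\lambda\}$, and it contains every point at $\infty$-distance less than $\lambda g/2=5\theta g$ from $(0,m)$.

\begin{definition}[Trap]
A decomposition without mixed cells, together with its samples, is a \emph{trap} with parameters $u,d>0$ if the following hold.
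\begin{itemize}
\item[(T1)] The start cell is $L=[-\alpha,0]\times[-y^*,u]$, and $R=[0,w]\times[-d,h]$ is a possibly free cell, where $2\lambda<w<\frac18$. Moreover, $m>0$ or $u<h/2$.
\item[(T2)] No sample stored in $L$ or $R$ lies in $D(u,d)$.
\item[(T3)] Every possibly free cell adjacent to the top side of $L$ or the bottom side of $R$ contains no obstacle. The center of the corresponding gate satisfies $|x|>\lambda$ and $y>-\frac14$.
\end{itemize}
The gate between $L$ and $R$ is the \emph{main gate}.
\end{definition}

\begin{lemma}
\label{Lem:start}
On either event, \texttt{<a>} starts in a trap with $m>0$.
\end{lemma}
\begin{IEEEproof}
Here $u=h>y^*\ge d>0$, so $m>0$. The width $w$ is $2\varepsilon$ on event A and lies between $\frac9{16}\varepsilon$ and $\frac58\varepsilon$ on event B. The only samples in $L$ and $R$ are $\qs$ and $q$, and both have $|x|>\lambda$. No cell of the kind described in (T3) exists yet.
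\end{IEEEproof}

In what follows, $L$ and $R$ will only be cut horizontally, and the names pass to the parts containing $p$. Thus $w$ and the neighbors of $R$ on its right stay fixed.

\begin{lemma}
\label{Lem:exit}
In a trap, a returned channel that contains $R$ leaves it at a point $b=(w,y_b)$ with $y_b>0$, and its path is free from $b$ onwards. If $m<0$, then $y_b-m>\frac18$.
\end{lemma}
\begin{IEEEproof}
On event A the cell $R$ is adjacent to the goal cell, so a direct search goes there next. Hence $y_b=(h-d)/2>0$. If $m<0$, then (T1) gives $y_b-m=(h-u)/2>h/4>\frac18$.

On event B the only possibly free neighbor of the goal cell is $G$, whose only other possibly free neighbor is $R$. Every channel therefore ends with $R$, $G$ and the goal cell. As $G$ lies above $p$, we have $y_b>h/2>\frac14$.

In both cases the cells after $R$ contain no obstacle.
\end{IEEEproof}

\begin{lemma}
\label{Lem:avoid}
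A segment in $\mathcal{C}$ that joins a point with $|x|\ge\lambda$ to a point $(0,y_0)$ with $y_0\notin(-d,u)$ does not meet $D(u,d)$.
\end{lemma}
\begin{IEEEproof}
Heights in $\mathcal{C}$ differ by at most one, so $|x|\ge\lambda|y-y_0|$ along the segment. For $y\in(-d,u)$ we have $|y-y_0|\ge\min(u-y,y+d)$.
\end{IEEEproof}

\subsubsection*{Every check leads from a trap to a trap, unless the main gate is centered at $p$}

\begin{lemma}
\label{Lem:side}
Suppose that the channel returned in a trap does not use the main gate. Then the state after checking and splitting is a trap with the same parameters.
\end{lemma}
\begin{IEEEproof}
We show that the segments of the path in $L$ and $R$ are free and avoid the diamond.

The segment in $L$ starts at $\qs$. It ends either at a point $(0,y_0)$ with $y_0\le-d$, or at the center of a gate on the top side of $L$. In the first case it lies in $\{x\le0,\ y<0\}$. It is then free by (\ref{Eq:wall}) and avoids the diamond by Lemma \ref{Lem:avoid}. In the second case it lies in $\{x<-\lambda\}$ by (T3), and the same conclusions follow.

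If the channel contains $R$, its segment there ends at the point $b$ of Lemma \ref{Lem:exit}. It starts either at a point $(0,y_0)$ with $y_0\ge u$, or at the center of a gate on the bottom side of $R$. Accordingly it lies in $\{x\ge0,\ y>0\}$ or in $\{x>\lambda,\ y>-\frac14\}$. Again it is free and avoids the diamond.

So the collision is stored in a cell other than $L$, $R$ and the obstacle-free cells of (T3). None of these cells is cut, and (T1)--(T3) are preserved.
\end{IEEEproof}

\begin{lemma}
\label{Lem:main}
Suppose that the channel returned in a trap uses the main gate and that $m\ne0$. Then the state after checking and splitting is a trap. Its parameters $u',d'$ satisfy
\begin{align*}
0<u'<m,\quad d'=d&\qquad\text{if }m>0,\\
0<d'<|m|,\quad u'=u&\qquad\text{if }m<0.
\end{align*}
The new end of the gate is at the average of the heights of the reported collision and of a free sample on the same segment.
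\end{lemma}
\begin{IEEEproof}
The path begins with the segments $[\qs,(0,m)]$ and $[(0,m),b]$, and the rest is free. Note that $m>-d/2>-\frac14$, so neither segment meets the block. By (\ref{Eq:wall}), the second segment is free if $m>0$ and the first is free if $m<0$. Let $S$ be the other segment and $K\in\{L,R\}$ its cell. By Lemma \ref{Lem:collide}, the checker reports a collision $c$ on $S$. The endpoints of $S$ are free.

\emph{Position of the collision.} The horizontal extent of $S$ is $v$ or $w$, and so lies between $\lambda$ and $\frac18$. Its vertical extent is at most one. It exceeds $\frac18$, because $y_s<-\frac14$ if $m>0$, and by Lemma \ref{Lem:exit} if $m<0$. Hence any two points of $S$ differ most in $y$, and $|x|\ge\lambda|y-m|$ on $S$. By (\ref{Eq:wall}), the height $c_y$ lies between $0$ and $m$, and $|c_x|<\theta\lambda|m|$. Therefore
\begin{equation}
\label{Eq:near}
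\|c-(0,m)\|_\infty=|c_y-m|<\theta|m|<\theta g .
\end{equation}

\emph{The first two cuts.} By (C3) and (\ref{Eq:near}), on each side of $c$ a free sample of $S$ has been stored at vertical distance less than $\theta|m|$, and thus at Euclidean distance less than $\sqrt2\,\theta g$. By (T2) and (\ref{Eq:near}), every older sample of $K$ is at distance more than $4\theta g$ from $c$.

The first two cuts therefore separate $c$ from its two neighbors among the samples of $S$. Both cuts are horizontal. They leave $c$ in a strip that spans the width of $K$, with a possibly free cell on each side. All heights in the strip are within $\theta|m|/2$ of $c_y$ and lie strictly between $m$ and $(1-\frac32\theta)m$. In particular the strip misses $p$. The possibly free part containing $p$ becomes the new $L$ or $R$. This proves the assertions on $u'$, $d'$ and the new end of the gate. It also proves (T1), since $u'<m<h/2$ if $m>0$, and $u'=u<h/2$ if $m<0$.

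\emph{The remaining cut.} If the strip holds no free sample, it is possibly occupied. Otherwise its free samples are all old. Their heights are within $\frac32\theta g$ of $m$, so (T2) forces $|x|\ge5\theta g$ for each of them. Each is thus at horizontal distance more than $4\theta g$ from $c$, on the side away from the line $x=0$, and at vertical distance less than $\theta g/2$.

Let $t$ be the horizontal distance from $c$ to the nearest of these samples. All the others are at horizontal distance at least $t-\theta g/2>t/2$. A single vertical cut therefore separates all of them from $c$. It creates one possibly free cell, which lies in $\{|x|>2\theta g,\ y>-\frac14\}$. This cell misses the block. It also misses the wall, which satisfies $|x|<\theta\lambda g$ within the strip. It extends to the side of $K$ opposite the main gate, so the center of its gate with the new $L$ or $R$ has $|x|>\min(\alpha,w)/2>\lambda$. This proves (T3).

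\emph{The new diamond.} Old samples avoid $D(u',d')\subset D(u,d)$. The new samples of $L$ and $R$ lie on the two segments through $(0,m)$, and $m\notin(-d',u')$. Lemma \ref{Lem:avoid} gives (T2).
\end{IEEEproof}

\subsubsection*{Almost surely the main gate is never centered at $p$}

\begin{lemma}
\label{Lem:null}
On either event, the probability that \texttt{<a>} ever reaches a trap with $m=0$ is zero.
\end{lemma}
\begin{IEEEproof}
On event B, condition on the first sample, which fixes $w$. In both cases the height $\eta$ of the random horizontal cut has a density. It suffices to show that only countably many values of $\eta$ can lead to $m=0$.

For each check through the main gate, record the sign of $m$ and the positions on $S$ of the two samples that determine the new end of the gate. By (C1), each position is a dyadic fraction or ``first colliding point''. There are countably many finite lists of such records. Fix one, and compare the values of $\eta$ for which it can occur. By Lemma \ref{Lem:side}, other checks do not affect $u$ and $d$.

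We claim that at every stage of the list, $u$ and $-d$ are nondecreasing functions of $\eta$. This holds initially. If it holds at some stage, then $m$ and $y_b$ are nondecreasing too. So the endpoints of $S$ have fixed $x$-coordinates and nondecreasing heights. The height of a point at a fixed fraction of $S$ is then nondecreasing. The first colliding point is the intersection of $S$, which rises from left to right, with a fixed line $x=-\sigma_i y$, which falls. Its height is also nondecreasing. The claim follows from Lemma \ref{Lem:main}.

On event A, $-d$ is strictly increasing in $\eta$ initially, and $y_b=(h-d)/2$ is strictly increasing whenever $-d$ is. On event B, $y_b$ is always strictly increasing. When $R$ is cut, the free sample that determines the new value of $-d$ lies beyond $c$ in the direction of $b$, so its height gives positive weight to $y_b$. It follows that $-d$, and hence $m$, is strictly increasing at every stage on event A, and from the first cut of $R$ onwards on event B. At these stages, at most one value of $\eta$ gives $m=0$.

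On event B only two values of $m$ occur before the first cut of $R$. The first is $\frac12-y^*>0$. The second is negative, because by then $u<\frac12-y^*<y^*=d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{Prop:neg}]
Assume event A for (a) and event B for (b).
\begin{itemize}
\item By Lemma \ref{Lem:start}, \texttt{<a>} starts in a trap.
\item By Lemmas \ref{Lem:side}--\ref{Lem:null}, almost surely it is in a trap after every pass.
\item A trap always has a channel through $L$ and $R$, so the search never comes back empty.
\item By Lemma \ref{Lem:collide}, no check succeeds.
\end{itemize}
Thus \texttt{<a>} runs forever almost surely on the event. The probabilities of the two events give (a) and (b).

For (c), define $c_0$, $\alpha$ and $\alpha'$ from the perturbed start and goal as before. Define $p=(\alpha,y^*)$ as the point where the perturbed wall crosses the line $x=\alpha$, and let $\sigma_1=\sigma_2$ be given by its direction. Keep $\varepsilon$, $\lambda$ and $\theta$. The crossing is transversal, so all these quantities depend continuously on the scene. The following therefore persist under small perturbations: the existence of a free path, (S1)--(S3), the directions of the initial cuts, the position of $\eta$ relative to $y^*$, and the strict bounds on $h$, $v$, $w$, $y_s$ and the probabilities of the events. The lemmas use nothing else about the scene.
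\end{IEEEproof}

\subsubsection*{The failure persists at finite resolution and in higher dimensions}

\begin{corollary}
Suppose the checker bisects level by level, stops at the first collision, and accepts the path once the sample spacing on every segment is below some $\Delta\in(0,\varepsilon)$. With a direct search, on a scene of Definition \ref{Def:scene}, the probability that a free path is ever returned is at most $12\varepsilon$, however small $\Delta$ is.
\end{corollary}
\begin{IEEEproof}
The first check finds $c_0$, and every report of a collision satisfies (C1)--(C3). On event A the loop therefore almost surely stays in a trap until a path is accepted. An accepted path collides by Lemma \ref{Lem:collide}.
\end{IEEEproof}

\begin{corollary}
For every $n\ge3$ there is a solvable polyhedral scene in $[0,1]^n$ on which Algorithm \ref{Alg}, with a bisecting checker and a direct search, runs forever with probability greater than $1/3$.
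\end{corollary}
\begin{IEEEproof}
Take the product of a planar scene with $[0,1]^{n-2}$, and set the new coordinates of $\qs$ and $\qg$ to $\frac12$. In event A, require in addition that $q$ has height above $0.6$ in the original coordinates. This has probability $(1-\varepsilon/2)(0.4-5\varepsilon)>\frac13$, and $q$ still differs from $c_0$ most in $y$. Since $q$ lies above $p$, it stays in $R$ and never enters a strip of Lemma \ref{Lem:main}, so it causes no further cut. By induction, all cuts are perpendicular to $x$ or $y$, and all checked paths lie in the plane where the new coordinates equal $\frac12$. The planar proof applies.
\end{IEEEproof}

\section{Restoring Probabilistic Completeness}
\label{Sec:pos}
The trap depends on cuts between samples that are arbitrarily close. We now postpone such cuts, in the spirit of the minimum cell size used in approximate cell decomposition \cite{La91}.

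Fix a nonincreasing sequence $\delta_k\in(0,1]$. In iteration $k$, call a free and a colliding sample an \emph{admissible pair} if their $\infty$-distance is at least $\delta_k$. Change Algorithm \ref{Alg} as follows.
\begin{itemize}
\item A cell is mixed only if it holds an admissible pair, and it is cut between such a pair.
\item A cell that is not mixed is possibly occupied if it holds a colliding sample, and possibly free otherwise.
\item Each iteration begins with a call to \texttt{splitMixedCells}.
\end{itemize}
No sample is discarded.

\begin{proposition}
\label{Prop:pos}
Let $\Cobst\subset[0,1]^n$ be closed, and let some path $\gamma$ from $\qs$ to $\qg$ keep $\infty$-distance at least $2r$ from it, where $0<r\le1$. Put $N_k=(2/\delta_k)^n$. For every graph search and every correct checker, the first $k$ iterations of the modified algorithm use at most $2N_k$ path checks and $kN_k$ random samples. If $\delta_{\lceil k/2\rceil}\le r$ and $kr^n\ge4N_k$, then
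\[
1-\Ps(k)\le\exp(-kr^n/16).
\]
In particular, the algorithm is probabilistically complete whenever $\delta_k\to0$ and $k\delta_k^n\to\infty$, for example for $\delta_k=k^{-1/(2n)}$.
\end{proposition}
\begin{IEEEproof}
During the first $k$ iterations, each part of a cut cell contains a sample at distance at least $\delta_k/2$ from the cut. All sides of all cells therefore have length at least $\delta_k/2$. So there are at most $N_k$ cells at any time, fewer than $N_k$ cuts are made, and fewer than $2N_k$ cells ever exist. A failed check puts a colliding sample into a cell that had none, which happens at most once per cell. This proves the bounds on the work and shows that \texttt{<a>} always ends.

Suppose \texttt{<a>} ends without success in an iteration $j$ with $\delta_j\le r$. We argue as in \cite[Lemmas 7 and 8]{L15}. Some possibly occupied cell $\kappa$ contains a point $z$ of $\gamma$. Otherwise a connected neighborhood of $\gamma$ would meet only possibly free cells. It would stay connected after removal of all cell faces of dimension at most $n-2$, and this would give a channel.

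In each coordinate, at least a fraction $r$ of the side of $\kappa$ is within distance $r$ of $z$. With probability at least $r^n$, the sample drawn in $\kappa$ is therefore within $\infty$-distance $r$ of $z$. Such a sample is at distance at least $r\ge\delta_j$ from $\Cobst$. It is free, forms an admissible pair with a colliding sample of $\kappa$, and causes a cut.

Hence each of the at least $k/2$ iterations from $\lceil k/2\rceil$ to $k$ solves the query or makes a cut with conditional probability at least $r^n$. If the query is unsolved after iteration $k$, this has happened fewer than $N_k\le kr^n/4$ times. Comparison with a binomial variable of mean at least $kr^n/2$ and the Chernoff bound give the estimate.

Finally, every free path has positive distance from the closed set $\Cobst$. Under the stated conditions on $\delta_k$, the estimate thus applies to every solvable scene for all large $k$.
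\end{IEEEproof}

\section{Conclusion and Future Work}
We have answered the open question of \cite{L15} in the negative. If paths are checked by bisection, storing the free samples can make PCD fail on planar scenes, with probability close to one for direct searches and with positive probability for all others. A slowly decreasing lower bound on the distance between the samples that define a cut restores probabilistic completeness, for all closed obstacles and without discarding any sample.

Our open set of failing scenes uses a wall of zero thickness, and our scenes with solid obstacles need the tip $p$ to lie on the first cut. We do not know whether the unmodified algorithm is probabilistically complete for almost all scenes with solid polyhedral obstacles. Our construction also does not cover checkers that move along the path from one end and report no sample beyond the collision.

\end{document}
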